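# Partially linear model for multi-centre studies with residual batch effects of unknown form: minimax rates with and without a turning point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonization of a biomarker across batches is never exact. We study the partially linear model when the harmonized nonlinear covariate retains a random increasing distortion of unknown form and distribution. Its size is $\delta=n^{-a}$, $0<a<1/4$, in a Sobolev norm of order $r$. The distortion is independent of the subjects, the regression errors are independent of the covariates, and there are no replicates or instruments. Near any smooth curve with nonvanishing slope, the minimax rate for the linear coefficients is $\delta^2$. One nondegenerate turning point removes this barrier. If the curve and the design have $s\ge2$ derivatives, then for any $\tau>0$ and sufficiently large $r$ the coefficients can be estimated at rate $n^\tau(n^{-1/2}+\delta^{2s})$, which is optimal up to $n^\tau$. On a window around the turning point, the curve is estimated at the exact minimax rate $n^{-s/(2s+1)}+\delta^s$. Root-$n$ estimation itself is impossible for finite $r$. For $1/8<a<1/4$ and large $r$, the exact minimax rate for the coefficients is $n^{-1/2}(n\delta^4)^{1/(4r+8)}$.

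**Keywords:** Multi-centre study; data harmonization; partially linear regression model; general batch effects; nonclassical measurement error; minimax rate

## 1. Introduction

Multi-centre studies combine biomarker values obtained on different plates, with different reagents and in different seasons. Yang and Shao [1] proposed the integrated partially linear model (IPLM) for such data. It allows centre-specific coefficients, different group compositions, measurement error in the linear covariates, and a batch effect in the nonlinear covariate. That batch effect is additive and known up to finitely many parameters, so it can be removed with error $n^{-1/2}$. Behind their work lies a broader question: how good must harmonization be before a regression on the harmonized data can be trusted?

The first difficulty is that the form of a batch effect is rarely known. Location–scale adjustment [2], quantile normalization [3] and nonparametric calibration all leave a residual distortion. It varies between batches, need not be additive, and its size $\delta$ can far exceed $n^{-1/2}$.

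A second difficulty is that treating the harmonized covariate as exact biases the linear coefficients by order $\delta^2$. This bias differs between centres and so resembles effect heterogeneity. In general it is negligible only if $\delta=o(n^{-1/4})$. Related error bounds for regression on an estimated covariate are given in [4,5].

A third difficulty is the lack of side information. Schennach and Hu [6] showed that independence of the errors identifies most regression curves under classical additive measurement error. A distortion of unknown form is not classical, because its distribution depends on the true value. Building on small-error expansions [7], Evdokimov and Zeleneev [8] constructed corrections of any order for finite-dimensional moment models that satisfy a rank condition. The closest result to ours is their nonparametric analysis of nonclassical errors [9]. It uses an instrument to reduce the bias of the curve to $\delta^3$, or to $\delta^4$ if the third conditional moment of the error vanishes, at points where the slope is nonzero. With exactly observed covariates, Jin et al. [10] use cumulants to obtain higher-order insensitivity to nuisance regressions.

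We show that the answer to the question depends on the shape of the curve. For a monotone curve, no method improves on $\delta^2$. If the curve has a turning point, as does the curve of tau protein against A$\beta_{42}$ fitted in [1], the data reveal enough about the distortion to correct it up to order $\delta^{2s}$. Here $s$ is the smoothness of the curve and the design. For sufficiently smooth models, any polynomial rate of harmonization therefore gives nearly root-$n$ coefficients. Unlike [9], we need no instrument and we obtain lower bounds, but we assume independent regression errors, as in [6].

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds. Section 4 gives two illustrations and Section 5 a summary. All proofs are in the Appendix.

## 2. Models

For centres $k=1,\dots,K$, consider

$$
Y_k=X_k^{\mathrm T}\beta_k^*+f_k(W_k)+\epsilon_k,\qquad Z_k=X_k+U_k,\qquad V_k=W_k+D_k(W_k),
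$$

where $X_k\in\mathbb R^q$, the numbers $K$ and $q$ are fixed, and only $(Y_k,Z_k,V_k)$ is observed. The first two equations are those of the IPLM. In the third, $V_k$ is the covariate after harmonization and $D_k$ is an unobserved random function.

For example, suppose a subject in batch $m$ has raw value $g_m(W)$, and a calibration $\widehat g_m$ is fitted on separate data. Then $D=\widehat g_m^{-1}\circ g_m-\mathrm{id}$, which is random through $m$. We assume nothing about how the calibration was obtained.

No relation is imposed between the curves, compositions or distortions of different centres. We therefore treat one centre with $n$ observations and drop $k$ until Section 4.

### 2.1. Role of a turning point

Put $\xi=\epsilon-U^{\mathrm T}\beta^*$, $R=Y-Z^{\mathrm T}\beta^*=f(W)+\xi$ and $\nu_j(w)=E\{D(w)^j\}$. Informally,

$$
\operatorname{var}(R\mid V=w)\approx\operatorname{var}(\xi)+\nu_2(w)f'(w)^2 .
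$$

If $f'$ never vanishes, adding $t$ to $\operatorname{var}(\xi)$ has the same effect as adding $t/f'^2$ to $\nu_2$. At a turning point the second term vanishes, which reveals $\operatorname{var}(\xi)$ and then $\nu_2$. The higher conditional cumulants form a triangular system with the same property. The estimator solves this system jointly with an equation for $\beta$.

### 2.2. Penalized estimation

Fix integers $s\ge2$ and $r\ge6s$. Put $J=2s-1$ and $I=[-1,1]$. Let $r'=r$ if $s=2$, and $r'=r-2s$ otherwise. Write $H^r$ for the $L^2$ Sobolev space.

Let $\mathcal K$ be a smooth even kernel supported in $I$, with integral one and vanishing moments of orders $1,\dots,J$. Put $\mathcal K_b=b^{-1}\mathcal K(\cdot/b)$. For a function $g$ of $(Y,Z)$ and functions $\theta=(P_2,\dots,P_J)$ on $[-2,2]$, define

$$
\widehat M_g(w)=\frac1n\sum_{i=1}^n g(Y_i,Z_i)\mathcal K_b(w-V_i),\qquad 
\mathcal T_\theta M=M+\sum_{j=2}^J(-1)^j(P_jM)^{(j)} .
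$$

The operator $\mathcal T_\theta$ is a variable-coefficient form of the correction in [8]. For given $(\beta,\theta)$, let $A_l$ and $B_l$ denote $\mathcal T_\theta\widehat M_g$ with $g=(Y-Z^{\mathrm T}\beta)^l$ and $g=Z(Y-Z^{\mathrm T}\beta)^l$, respectively. The corrected cumulant curves $\kappa_l(A)$ are defined by the formal series

$$
\sum_{l=1}^J\kappa_l(A)\frac{t^l}{l!}=\log\sum_{l=0}^J\frac{A_l}{A_0}\frac{t^l}{l!}\pmod{t^{J+1}} .
$$

Let $e_1,\dots,e_{2Q+1}$ be the orthonormal trigonometric functions on $I$ of degree at most $Q$. Put $\varpi(w)=(1-w^2)_+^{s+1}$ and $\omega_i=\varpi e_i$. Let $\omega_0$ be a smooth probability density supported in $[1/2,3/4]$. With $\Sigma=\operatorname{cov}(U)$, let $\Psi(\beta,\theta,c)$ have components

$$
\Psi_0=\int\omega_0\Big(B_1-\frac{B_0A_1}{A_0}+\Sigma\beta A_0\Big),\qquad 
\Psi_{li}=\int\omega_i\{\kappa_l(A)-c_l\},
$$

for $2\le l\le J$ and $1\le i\le2Q+1$. The first is a partial residual equation with the usual correction for $U$ [11]. The others express that the corrected cumulants are constant.

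We minimize

$$
\mathcal L=|\Psi(\beta,\theta,c)|^2+\frac1n\sum_{j=2}^J\delta^{-2j}\|P_j\|_{H^{r'}}^2 \tag{1}
$$

over $|\beta|\le L+1$, $c\in\mathbb R^{J-1}$ and $\theta\in\Theta=\{\theta:\|P_j\|_{H^{r'}}\le b^j\text{ for all }j\}$, subject to $A_0\ge1/(2L)$ on $I$. Here $L$ is the constant in the assumptions below. Any measurable choice with $\mathcal L^{1/2}$ within $1/n$ of its infimum will do. This defines $\widehat\beta$, and $\widehat f=A_1/A_0$. If the constraint set is empty, both are set to zero.

## 3. Asymptotic properties

Throughout, $\delta=n^{-a}$ with a known $a\in(0,1/4)$. We make five assumptions.

**Assumption 3.1:** The subjects are independent and identically distributed. The elements $(X,W)$, $(\epsilon,U)$ and $D$ are mutually independent. The variables $\epsilon$, $U$ and $\epsilon U$ have mean zero, and $\Sigma$ is known.

**Assumption 3.2:** Almost surely, $w+D(w)$ is strictly increasing on $\mathbb R$ and $\|D\|_{H^r[-3,3]}\le\delta$. Also $ED(w)=0$ on $[-3,3]$.

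**Assumption 3.3:** On $[-3,3]$, $W$ has a density $p\ge1/L$, and $p$, $f$ and $\mu(w)=E(X\mid W=w)$ have $C^s$ norms at most $L$.

**Assumption 3.4:** We have $|\beta^*|\le L$ and $E|\epsilon|^{4s}+E|U|^{4s}\le L$. For $|w|\le3$, $E(|X|^{4s}\mid W=w)\le L$ and the eigenvalues of $\operatorname{cov}(X\mid W=w)$ are at least $1/L$.

**Assumption 3.5:** We have $|f''|\ge1/L$ on $I$, and $f'(w_0)=0$ for some unknown $w_0\in[-1/4,1/4]$.

Independence of $D$ corresponds to random allocation of subjects to batches within a centre. The condition $ED=0$ fixes the scale of $W$ as the average harmonized scale, as in [9]. Such a change of scale does not alter $\beta^*$. The case $s=2$ is the order of smoothness used in [1]. Assumption 3.5 says that the chosen window contains a nondegenerate turning point.

Let $\mathcal P$ be the class of models satisfying Assumptions 3.1–3.5. All $O_p$ statements are uniform over the class concerned. We call $\rho_n$ a *lower bound* if, for some $c>0$,

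$$
\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{\text{models}}\ P(\text{error}\ge c\rho_n)>0 .
$$

It is the *minimax rate* if, in addition, some estimator has error $O_p(\rho_n)$. In lower bounds, $L$ is a sufficiently large constant. Put $b_0=C_0\delta+n^{-1/(2s+1)}$, where $C_0=C_0(r,s)$ is large.

**Theorem 3.1:** *For every $\tau>0$ there are $\eta>0$ and $r_0$, depending only on $(s,a,\tau)$, with the following property. If $r\ge r_0$, $b=b_0$ and $Q=\lceil n^\eta\rceil$, then over $\mathcal P$*

$$
|\widehat\beta-\beta^*|=O_p\{n^\tau(n^{-1/2}+\delta^{2s})\},\qquad 
\|\widehat f-f\|_{L^2(I)}=O_p(n^{-s/(2s+1)}+\delta^s).
$$

Thus accuracy $\delta\le n^{-1/(4s)}$ suffices for nearly root-$n$ coefficients, although the distortion has infinitely many unknown parameters. The next theorem shows that these rates cannot be improved, apart from the factor $n^\tau$.

**Theorem 3.2:** *Let $r\ge\max(6s,3/a)$. Over $\mathcal P$, the sequence*

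$$
n^{-1/2}(n\delta^4)^{1/(4r+8)}+\delta^{2s}
$$

*is a lower bound for estimating $\beta^*$, and $n^{-s/(2s+1)}+\delta^s$ is a lower bound for estimating $f$ in $L^2(I)$.*

The class grows as $r$ decreases, so root-$n$ estimation is impossible for every finite $r$. The first term is the price of learning the error variance near a single point. It is sharp in the following range.

**Theorem 3.3:** *Let $1/8<a<1/4$ and let $r$ be sufficiently large, depending on $(s,a)$. The minimax rate for $\beta^*$ over $\mathcal P$ is*

$$
n^{-1/2}(n\delta^4)^{1/(4r+8)} .
$$

*It is attained by (1) constructed with $s=2$, $b=n^{-a'}$ and $Q=\lceil n^\eta\rceil$, where $a'$ is the midpoint of $1/8$ and $\min(a,1/5)$, and $\eta=\eta(a)>0$ is small.*

We next remove the turning point. Let $\widetilde\beta$ solve $\Psi_0=0$ with $\theta=0$ and $b=b_0$. This is a two-step estimator that treats $V$ as exact. Put $H=\int\omega_0(w)p(w)\operatorname{cov}(X\mid W=w)\,dw$.

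**Theorem 3.4:** *Under Assumptions 3.1–3.4,*

$$
\widetilde\beta-\beta^*=H^{-1}\int\omega_0\,p\,\nu_2\,\mu'f'+o_p(\delta^2). \tag{2}
$$

*Let $f_0\in C^\infty[-3,3]$ have a nowhere vanishing derivative, and let $L$ be large, depending on $f_0$. Over the models satisfying Assumptions 3.1–3.4 and $\|f-f_0\|_{C^s[-3,3]}\le\delta$, the minimax rate for $\beta^*$ is $\delta^2$.*

The two-step estimator is therefore rate optimal near every such monotone curve, however nonlinear it is and however large $s$ and $r$ are. With a turning point and large $r$, it is suboptimal by a power of $n$.

Finally, the root-$n$ rate returns if the distortion affects only location and scale.

**Theorem 3.5:** *Suppose that Assumptions 3.1–3.5 hold, that $D$ is almost surely affine, and that $a>1/(4s)$. In (1), omit the penalty and restrict each $P_j$ to polynomials of degree at most $j$. Take $Q$ to be a large constant and $b=n^{-a'}$ with $1/(4s)<a'<\min\{a,1/(4s-2)\}$. Then*

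$$
\sqrt n(\widehat\beta-\beta^*)=n^{-1/2}\sum_{i=1}^n\Gamma(X_i,W_i,\epsilon_i,U_i)+o_p(1),
$$

*where $\Gamma$ has mean zero and bounded variance and does not depend on the distribution of $D$. For a fixed distribution of $(X,W,\epsilon,U)$ and fixed $(\beta^*,f)$, the estimator is thus asymptotically normal.*

## 4. Illustrations

**Homogeneous and heterogeneous effects.** The IPLM writes $\beta_k^*=\bar\beta^*+\alpha_k^*$ with $\sum_k\alpha_k^*=0$. By (2), two identical populations harmonized with different accuracy can give two-step estimates that differ by order $\delta^2\gg n^{-1/2}$.

Suppose every centre has sample size of order $n$ and satisfies Assumptions 3.1–3.5 on its own window. Estimate $\bar\beta^*$ by the average of the $\widehat\beta_k$, and $\alpha_k^*$ by the deviations from that average. Fix $0<\gamma<\min(1/2,2sa)$ and set entries smaller than $n^{-\gamma}$ in absolute value to zero. For large $r$, Theorem 3.1 shows that both zero patterns are recovered with probability tending to one, provided the nonzero entries are at least $2n^{-\gamma}$ in absolute value.

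**Seasonal drift of unknown form.** Suppose the raw value is $W+g(m)$, as in [1], with $W$ bounded and an independent, uniformly distributed date $m$. If $g$ is only $\gamma$-Hölder, smoothing on half of the sample estimates it, up to a constant, with uniform error $O_p\{(\log n/n)^{\gamma/(2\gamma+1)}\}$ [12]. This bound is $o(n^{-1/4})$ when $\gamma>1/2$. It meets the accuracy requirement of Theorem 3.5 when $\gamma>1/(4s-2)$, which is $\gamma>1/6$ for $s=2$.

## 5. Summary

Under smooth residual batch effects of unknown form, the attainable accuracy of a partially linear regression depends on the shape of its curve. A monotone curve forces an error of order $\delta^2$ in the coefficients. A turning point reduces this to $n^{-1/2}+\delta^{2s}$, up to a power of $n$ whose exponent tends to zero as the distortion becomes smoother.

We determined that power exactly for $1/8<a<1/4$ and large $r$. For $a\le1/8$, the upper and lower bounds for the coefficients still differ by up to $n^\tau$. The results require the independence in Assumption 3.1. The lower bounds concern the harmonized data and do not exclude gains from further knowledge of the batches. Criterion (1) is not convex, and we have not studied its computation or its finite-sample performance.

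## Appendix: Technical proofs

Throughout, $n$ is large and $b_0\le b\to0$. Constants in $\lesssim$, $O$ and $O_p$ are uniform over the models and do not depend on $Q$. The pairing $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product. A *test function* is a $C^s$ function on $\mathbb R$ supported in $I$. Lemmas A.1 and A.2 do not use Assumption 3.5.

Consider the monomials $g=Z^\alpha R^l$ of total degree at most $J$, and call $g$ *regular* if $|\alpha|\le1$. Put $M_g(w)=p(w)E(g\mid W=w)$. On $[-3,3]$, both $M_g$ and $M_{g^2}$ are bounded, and $M_g$ has bounded $C^s$ norm if $g$ is regular.

Let $\gamma$ be the inverse of $\mathrm{id}+D$. On $[-2,2]$,

$$
\widetilde M_g:=E\widehat M_g=\mathcal K_b*E\{(M_g\circ\gamma)\gamma'\},
$$

and by monotonicity only values $|W|\le3$ contribute. Hence $\|\widetilde M_g\|_{C^j}\lesssim b^{-j}$ there. For regular $g$,

$$
\|\widetilde M_g\|_{C^j}\lesssim\lambda_j:=\max(1,b^{s-j}),\qquad \|\widetilde M_g-M_g\|_{C^{s-1}}\lesssim b. \tag{A1}
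$$

The first lemma uses the familiar fact that pairing two $s$-smooth functions doubles the order of a smoothing bias; compare [13].

**Lemma A.1:** *There is $\theta^*$ with $\|P_j^*\|_{H^{r'}}\lesssim\delta^j$ and $\|P_2^*+\nu_2/2\|_{H^{r'}}\lesssim\delta^3$ such that the following holds. For regular $g$ and every test function $\psi$, the error $\mathcal E=\mathcal T_{\theta^*}\widetilde M_g-M_g$ satisfies*

$$
\sup_I|\mathcal E|\lesssim b^s,\qquad|\langle\psi,\mathcal E\rangle|\lesssim b^{2s}\|\psi\|_{C^s}.
$$

*If $D$ is affine, then $P_j^*$ is a polynomial of degree at most $j$.*

**Proof:** For $\varphi\in C^{2s}$ supported in $(-2,2)$, we have $\langle\varphi,\widetilde M_g\rangle=\langle S\varphi,M_g\rangle$, where

$$
S\varphi(w)=E\int\mathcal K(u)\varphi\{w+D(w)+bu\}\,du .
$$

Taylor's formula gives $S=\sum_{j=0}^JS_j+\mathcal R$. Here $S_j\varphi=\nu_j\varphi^{(j)}/j!$, so that $S_0=\mathrm{id}$ and $S_1=0$, and

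$$
\mathcal R\varphi(w)=E\int\mathcal K(u)\int_0^1\frac{(1-t)^J}{J!}\{D(w)+bu\}^{2s}\varphi^{(2s)}\big(w+t\{D(w)+bu\}\big)\,dt\,du .
$$

The inner map of $w$ has derivative in $[1/2,3/2]$ and bounded derivatives up to order $s+1$. Integrating by parts $s$ times gives $|\langle\mathcal R\varphi,M_g\rangle|\lesssim b^{2s}\|\varphi^{(s)}\|_1$.

Define $T_0=\mathrm{id}$, $T_1=0$ and $T_i=-\sum_{j=2}^iS_jT_{i-j}$ for $2\le i\le J$. By induction, $T_i$ contains only derivatives of orders $2,\dots,i$. Its coefficients involve at most $i$ derivatives of the $\nu_j$, and none if $i\le3$. As these Sobolev spaces are Banach algebras, the coefficients have $H^{r'}$ norm $O(\delta^i)$.

Define $\theta^*$ by $\sum_{i=0}^JT_i=\mathrm{id}+\sum_jP_j^*\partial^j$. This operator is the adjoint of $\mathcal T_{\theta^*}$, and the norm bounds follow. Operators whose $j$th coefficient is a polynomial of degree at most $j$ are closed under composition, which proves the last assertion.

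By construction,

$$
S\sum_iT_i-\mathrm{id}=\sum_{i+j\ge2s}S_jT_i+\sum_i\mathcal RT_i .
$$

Moving up to $s$ derivatives onto $M_g$ and the coefficients yields, for smooth $\varphi$,

$$
|\langle\varphi,\mathcal E\rangle|\lesssim\sum_{k=s}^{3s-1}b^{s+k}\max_{j\le k}\|\varphi^{(j)}\|_1. \tag{A2}
$$

Taking $\varphi=\mathcal K_b(w-\cdot)$ gives $|\mathcal K_b*\mathcal E|\lesssim b^s$ on $[-3/2,3/2]$. By (A1), $\|\mathcal E\|_{C^s}\lesssim1$, so $|\mathcal E|\lesssim b^s$ there as well. Finally,

$$
\langle\psi,\mathcal E\rangle=\langle\psi-\mathcal K_b*\psi,\mathcal E\rangle+\langle\mathcal K_b*\psi,\mathcal E\rangle .
$$

Both terms are $O(b^{2s}\|\psi\|_{C^s})$, the second by (A2). ∎

We choose $C_0$ so that $\theta^*\in\Theta$. To describe the derivative of $\Psi$, define

$$
F_l(u;\omega,P)=\int\omega(w+u)P(w)\frac{p(w)}{p(w+u)}\{f(w)-f(w+u)\}^l\,dw\qquad(2\le l\le J),
$$

$$
F_0(u;P)=\int\omega_0(w+u)P(w)p(w)\{\mu(w)-\mu(w+u)\}\{f(w)-f(w+u)\}\,dw .
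$$

Each is a finite sum of terms $\int\psi(w+u)(PM)(w)\,dw$, with $\psi$ a test function and $PM\in C^s$. Such a term is $C^{2s}$ near $u=0$, and its $j$th derivative at zero is

$$
(-1)^{j-i}\langle\psi^{(i)},(PM)^{(j-i)}\rangle,\qquad i=\min(j,s). \tag{A3}
$$

For $\vartheta=(P_2,\dots,P_J)$, put $|\vartheta|=\sum_j\|P_j\|_{C^{2s}(I)}$ and

$$
G_l(\omega)\vartheta=\sum_{j=2}^JF_l^{(j)}(0;\omega,P_j),\qquad G_0\vartheta=\sum_{j=2}^JF_0^{(j)}(0;P_j).
$$

Since $F_l(u;\omega,P)=(-u)^l\langle\omega,Pf'^l\rangle+o(u^l)$, the system is triangular:

$$
G_l(\omega)\vartheta=(-1)^l\,l!\,\langle\omega,P_lf'^l\rangle+O\Big(\|\omega\|_{C^s}\sum_{j>l}\|P_j\|_{C^s(I)}\Big). \tag{A4}
$$

For $v=(d,\vartheta,z)$ with $d\in\mathbb R^q$ and $z\in\mathbb R^{J-1}$, put $|v|=|d|+|\vartheta|+|z|$ and

$$
\mathbf Gv=\Big(G_0\vartheta-Hd,\ \big(G_l(\omega_i)\vartheta-z_l\textstyle\int\omega_i\big)_{l,i}\Big).
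$$

**Lemma A.2:** *There are bounded vectors $\gamma_l$ such that the following holds in the coordinates $d=\beta-\beta^*$, $\vartheta=\theta-\theta^*$ and $z_l=c_l-\operatorname{cum}_l(\xi)-\gamma_l^{\mathrm T}d$. With probability tending to one, $A_0\ge1/(2L)$ on $I$ for all $\theta\in\Theta$. Uniformly over the domain of (1),*

$$
\Psi=\bar\chi+\mathbf Gv+\mathrm{Rem},\qquad|\mathrm{Rem}_0|=O_p(\varrho),\qquad|\mathrm{Rem}|=O_p\{Q^{s+1}(\varrho+|d|^2)\},
$$

*where $\varrho=b^{2s}+b(n^{-1/2}+|d|+|\vartheta|)$. Here $\bar\chi$ is the sample mean of a centred function of $(X,W,\epsilon,U)$. This function does not depend on the law of $D$, and its covariance matrix has bounded operator norm.*

**Proof:** For $j\le2s$,

$$
E\|(\widehat M_g-\widetilde M_g)^{(j)}\|_{L^2(I)}^2\lesssim(nb^{2j+1})^{-1}\le b^{2(s-j)} .
$$

The inequality $\|u\|_\infty^2\lesssim\|u\|_2^2+\|u\|_2\|u'\|_2$ then bounds the supremum norms by $O_p(b^{s-j-1/2})$ for $j\le J$. Hence $\|\mathcal T_\theta\widehat M_g\|_\infty=O_p(1)$ on $I$, uniformly in $\theta\in\Theta$. For regular $g$, (A1) also gives

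$$
\|\mathcal T_\theta\widehat M_g-M_g\|_\infty+\|\widehat M_g-M_g\|_{H^{s-1}}=O_p(b),\qquad\|\widehat M_g\|_{H^j}=O_p(\lambda_j). \tag{A5}
$$

This proves the assertion about $A_0$.

For a test function $\psi$, put $\psi^\sharp(x)=\langle\psi,\mathcal T_\theta\mathcal K_b(\cdot-x)\rangle$. Then $\langle\psi,\mathcal T_\theta\widehat M_g\rangle=n^{-1}\sum_ig_i\psi^\sharp(V_i)$. One integration by parts in each correction term gives

$$
|\psi^\sharp(V)-\psi(W)|\lesssim b\|\psi\|_{C^1}1\{|W|\le3\}. \tag{A6}
$$

Let $\mathbf g=(1,R,\dots,R^J,Z,ZR)$ and $\mathbf M=M_{\mathbf g}$. Decompose

$$
(A_0,\dots,A_J,B_0,B_1)-\mathbf M=a_0+a_1+a_2 .
$$

Here $a_0$ is the difference at $(\beta^*,\theta^*)$, $a_1$ results from changing $\theta^*$ to $\theta$, and $a_2$ from then changing $\beta^*$ to $\beta$. By Lemma A.1 and the preceding bounds,

$$
\|a_0\|_2=O_p(b^s),\qquad\|a_1\|_2=O_p\Big\{\sum_j\min(|\vartheta|,b^j)\lambda_j\Big\},\qquad\|a_2\|_\infty=O_p(|d|). \tag{A7}
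$$

Since $b^j\lambda_j^2\le b$ for $2\le j\le J$, we have $\|a_1\|_2^2=O_p(b|\vartheta|)$.

At $\mathbf M(w)$, the cumulant $\kappa_l$ equals $\operatorname{cum}_l(\xi)$ for $l\ge2$. Put $\psi=\omega_i\nabla\kappa_l(\mathbf M)$, so that $\|\psi\|_{C^s}\lesssim Q^s$. Taylor expansion gives

$$
\int\omega_i\{\kappa_l(A)-\operatorname{cum}_l(\xi)\}=\langle\psi,a_0+a_1+a_2\rangle+O_p(b^{2s}+b|\vartheta|+|d|^2).
$$

We treat the three linear terms in turn.

*The term $a_0$.* By Lemma A.1 and (A6), it is the centred sample mean of $\psi(W)\cdot\mathbf g$, plus a bias $O(Q^sb^{2s})$, plus a centred term with standard deviation $O(Q^sbn^{-1/2})$. The sample mean defines $\bar\chi_{li}$. The covariance bound follows from $\|\sum_iu_i\omega_i\|_2\le|u|$.

*The term $a_1$.* Integrate by parts as in (A3). At most $s-1$ derivatives then fall on $\widehat M_{\mathbf g}$. By (A5), replacing it with $\mathbf M$ costs $O_p(Q^sb|\vartheta|)$. As formal series, $\sum_lM_{R^l}(w)t^l/l!=p(w)e^{tf(w)}Ee^{t\xi}$. Differentiating the logarithm that defines $\kappa_l$ therefore gives

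$$
\nabla\kappa_l\{\mathbf M(w')\}\cdot\mathbf M(w)=\frac{p(w)}{p(w')}\{f(w)-f(w')\}^l .
$$

Hence the main part of this term is $G_l(\omega_i)\vartheta$.

*The term $a_2$.* It is a polynomial in $d$ whose linear coefficients involve only regular monomials. By (A5), it equals $\int\omega_i\gamma_l^{\mathrm T}d+O_p(b|d|+|d|^2)$, where $\gamma_l$ is the gradient at $d=0$ of $\operatorname{cum}_l(R-Z^{\mathrm T}d\mid W=w)$. These gradients have the formal generating series

$$
-t\{\mu(w)+E(Ue^{t\xi})/Ee^{t\xi}\}.
$$

So $\gamma_l$ does not depend on $w$ when $l\ge2$. Summing the squared remainders over $(l,i)$ gives the stated bound for these components.

The integrand of $\Psi_0$ vanishes at $(\mathbf M,\beta^*)$. Its gradient at $\mathbf M(w')$, applied to $\mathbf M(w)$, is $p(w)\{\mu(w)-\mu(w')\}\{f(w)-f(w')\}$, apart from the weight $\omega_0$. The same argument with $a_2=0$ gives $\Psi_0(\beta^*,\theta)=\bar\chi_0+G_0\vartheta+O_p(\varrho)$. Finally, $\Psi_0(\beta,\theta)=\Psi_0(\beta^*,\theta)-\widehat Hd$ exactly, where

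$$
\widehat H=\int\omega_0\big(\mathcal T_\theta\widehat M_{ZZ^{\mathrm T}}-B_0B_0^{\mathrm T}/A_0-\Sigma A_0\big)=H+O_p(b)
$$

by (A5) and (A6). ∎

**Lemma A.3:** *Suppose Assumption 3.5 also holds. There are $C_1=C_1(s)$ and a constant $Q_0$ such that, for $Q\ge Q_0$ and every $v$ whose components $P_j$ have $H^{r'}$ norm at most one,*

$$
|v|\lesssim Q^{C_1}\big(|\mathbf Gv|+Q^{-r/C_1}\big).
$$

*The last term can be omitted if the $P_j$ are polynomials of degree at most $J$.*

**Proof:** We use two classical facts [14]. A polynomial of degree $k$ satisfies $\|P'\|_\infty\le k^2\|P\|_\infty$ on $I$ (Markov). A function bounded in $C^m(I)$ is uniformly within $O(k^{-m})$ of such a polynomial (Jackson).

Let $P$ have degree at most $k$, with $\|P\|_\infty+|z|=1$, and put $g=Pf'^l-z$. Then $\|g\|_{C^1}\lesssim k^2$ and $g(w_0)=-z$. If $|z|<1/2$, then $|P|\ge1/4$ on an interval of length $1/(2k^2)$. That interval contains a point where $|f'|\ge1/(4Lk^2)$, and there $|g-g(w_0)|\gtrsim k^{-2l}$. So in all cases $\sup|g|\gtrsim k^{-2l}$.

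It follows that $|g|\gtrsim k^{-4s}$ on a subinterval of $I$ of length of order $k^{-4s}$. Using its middle half gives $\|\varpi g\|_2\gtrsim k^{-C_2}$, with $C_2=4s(s+3)$.

Let $\Pi_Q$ be the projection onto $e_1,\dots,e_{2Q+1}$. Then $\|(1-\Pi_Q)(\varpi g)\|_2\lesssim k^2/Q$. Take $k=\lfloor Q^{1/(C_2+3)}\rfloor$. For large $Q$ we obtain $\|\Pi_Q(\varpi g)\|_2\gtrsim1/Q$. Markov's inequality gives $\|P\|_{C^{2s}}\lesssim Q$. By homogeneity,

$$
\|P\|_{C^{2s}(I)}+|z|\lesssim Q^2\|\Pi_Q\{\varpi(Pf'^l-z)\}\|_2
$$

for all $z$ and all polynomials of degree at most $k$.

Apply Jackson's theorem to $P_l^{(2s)}$ and integrate. Since $r'-1-2s\ge r/4$, this approximates $P_l$ in $C^{2s}(I)$ within $O(k^{-r/4})$ by such a polynomial. With (A4),

$$
\|P_l\|_{C^{2s}}+|z_l|\lesssim Q^2\Big(|\mathbf Gv|+Q^{s+1}\sum_{j>l}\|P_j\|_{C^{2s}}+k^{-r/4}\Big).
$$

Use this for $l=J,\dots,2$, and then use $|d|\lesssim|\mathbf Gv|+|\vartheta|$. If the $P_j$ are polynomials of degree at most $J\le k$, no approximation is needed. ∎

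**Proof of Theorem 3.1:** Put $\rho=n^{-1/2}+b^{2s}$, so that $\rho\le2b^{s+1/2}$. Let $C_3=C_1+s+1$. Choose $\eta$ so that $Q^{C_3}=o(b^{-1/2})$ and $Q^{C_3}\lesssim n^\tau$. Then choose $r$ so that $Q^{-r/C_1}\le1/n$.

At $v=0$, Lemmas A.1 and A.2 give $\mathcal L^{1/2}=O_p(Q^{s+1}\rho)$. The same bound thus holds for $|\Psi|$ at the estimate $\widehat v$. The component $\Psi_0$ gives

$$
|\widehat d|=O_p(Q^{s+1}\rho+|\widehat\vartheta|)=O_p(b),
$$

because $|\widehat\vartheta|\lesssim b^2$. Hence $|\widehat d|^2=O_p(b|\widehat d|)$, and $|\mathbf G\widehat v|=O_p\{Q^{s+1}(\rho+b|\widehat v|)\}$. Apply Lemma A.3 and absorb the term containing $Q^{C_3}b|\widehat v|$. This gives

$$
|\widehat v|=O_p(Q^{C_3}\rho), \tag{A8}
$$

which proves the first assertion. By (A7), $\|\widehat f-f\|_{L^2(I)}=O_p(b^s+|\widehat v|)=O_p(b^s)$. ∎

**Proof of Theorem 3.2:** It suffices to take $q=1$ and to reveal $X$. Further independent normal covariates, and an independent $U\sim N(0,\Sigma)$, can be added to all models without increasing their distances.

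We use the two-point bound [15, Theorem 2.2]. If the laws of one observation under two models have total variation distance $o(1/n)$, or $\chi^2$ divergence $O(1/n)$, then the distance between their parameters is a lower bound.

Let $f_0(w)=(1+w^2)^{1/2}$ and $p_0\propto\exp(-f_0)$. All $f_0^{(k)}$ and $p_0^{(k)}/p_0$ with $k\ge1$ are bounded. Write $\phi$ for the standard normal density and $\mathbf 1=(1,1)^{\mathrm T}$.

*Step 1: the terms $\delta^{2s}$ and $\delta^s$.* Fix an integer $N>1/a$. We need a smooth $1$-periodic function $\Upsilon$ whose moments $\int_0^1\Upsilon^j$, $j\le N$, are those of $N(0,1)$. To construct it, take the $N+1$ Gauss–Hermite nodes, whose weights are positive. Let $\Upsilon$ equal these nodes on $N+1$ intervals, joined by short smooth transitions. The moment equations form an invertible Vandermonde system for the interval lengths. Its solution is positive when the transitions are short enough.

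Put $\lambda=\delta/(2N)$ and $\alpha=c\lambda^s$, with $c$ small. In both models, $W\sim p_0$ and $D$ is the constant function $\lambda(\zeta_1+\dots+\zeta_N)$, where the $\zeta_i$ are independent and uniform on $[-1/2,1/2]$. Given $W$, the pair $(X,Y-f_0(W))$ has law

$$
N\{\alpha\Upsilon(W/\lambda)\mathbf 1,\ \mathrm{Id}\}\ \text{ in model 0},\qquad N(0,\ \mathrm{Id}+\alpha^2\mathbf 1\mathbf 1^{\mathrm T})\ \text{ in model 1}.
$$

Both models lie in $\mathcal P$. Their coefficients are $0$ and $\alpha^2/(1+\alpha^2)$. Their curves differ by $\alpha\Upsilon(\cdot/\lambda)$, whose $L^2(I)$ norm is of order $\delta^s$.

Write the density of $(W,X,Y)$ in model 0 as $\Phi(w,w/\lambda,x,y)$, periodic in its second argument. Let $\bar\Phi$ be its average over that argument. The density of $(V,X,Y)$ at $(w,x,y)$ is $E\Phi\{w-D,(w-D)/\lambda,x,y\}$.

Expand $\Phi-\bar\Phi$ in its first argument to order $N-1$. A monomial of degree less than $N$ in the $\zeta_i$ omits some $\zeta_i$. Integration over that variable annihilates the periodic factor, which has mean zero. Only the Taylor remainder survives, and its $L^1$ norm is $O(\delta^N)$.

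By moment matching and expansion in $\alpha$, $\bar\Phi$ is within $O(\alpha^N)$ in $L^1$ of the density of $(W,X,Y)$ in model 1. Adding $D$ does not increase this distance. The total variation distance is thus $O(\delta^N)=o(1/n)$.

*Step 2: the term $n^{-s/(2s+1)}$.* Take $D=0$, $\beta^*=0$, and standard normal $X$ and $\epsilon$ independent of $W\sim p_0$. Add to $f_0$ subsets of $k\asymp n^{1/(2s+1)}$ disjoint bumps in $I$, each of width $1/k$ and height $ck^{-s}$. These models lie in $\mathcal P$ for small $c$, and their Kullback–Leibler divergences are $O(c^2k)$. The Varshamov–Gilbert bound and [15, Theorem 2.5] give the lower bound $k^{-s}$.

*Step 3: the term $n^{-1/2}(n\delta^4)^{1/(4r+8)}$.* With small constants $c_1,c_2$, put

$$
h=(n\delta^4)^{-1/(2r+4)},\qquad\sigma=c_1\delta,\qquad t=c_2\sigma^2h^{r+3/2}\asymp(nh)^{-1/2}.
$$

Let $\iota$ be smooth with values in $[0,1]$, zero on $[-1,1]$ and one outside $[-2,2]$. Define

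$$
u(w)=\frac{\iota(w/h)}{f_0'(w)^2}=\iota(w/h)(1+w^{-2}),\qquad\Delta=\frac{(up_0)'f_0'}{p_0}+\frac{uf_0''}2 .
$$

Then $\|u^{(k)}\|_\infty\lesssim h^{-k-2}$ and $\|u\|_{H^r[-3,3]}\lesssim h^{-r-3/2}$. In the following two models the signs are equally likely.

- In model 0, $(W,X,Y)$ has density $\Phi=p_0(w)\phi\{x-f_0(w)\}\phi\{y-f_0(w)\}$, and $D=\pm(\sigma^2+tu)^{1/2}$.
- In model 1, $W$ has density $p_0+t(up_0)''/2$, and $D=\pm\sigma$. Given $W$, the pair $(X,Y)$ is normal with mean $(f_0+t\Delta)(W)\mathbf 1$ and covariance $\mathrm{Id}+t\mathbf 1\mathbf 1^{\mathrm T}$.

The coefficients are $0$ and $t/(1+t)$. Since $\|tu/\sigma^2\|_{H^r}\lesssim c_2$, the binomial series in the Banach algebra $H^r$ gives $\|D\|_{H^r}\le\delta$. Also $\sup|D'|\to0$ and $th^{-s-4}\to0$. Hence both models lie in $\mathcal P$.

Let $\pi_0$ and $\pi_1$ be the densities of $(V,X,Y)$ in the two models, and let $\pi_*$ be the density obtained from $\Phi$ with $D=\pm\sigma$. Put $\Omega=\exp[\{(x-f_0)^2+(y-f_0)^2\}/10]$ and $S=x+y-2f_0$.

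For model 0, interpolate through the distortions $\pm\sigma\ell$, where $\ell=(1+t'u/\sigma^2)^{1/2}$ and $0\le t'\le t$. The function $\ell\ge1$ and its first four derivatives are uniformly bounded. Let $\Lambda(z)$ be the $w$-derivative of the push-forward of the density $u\Phi/\ell$ under $w\mapsto w+z\ell(w)$. Then $\Lambda'(0)=-\partial_w^2(u\Phi)$, and $|\Lambda''(z)|\lesssim h^{-5}\Phi\Omega$ for $|z|\le\sigma$.

The $t'$-derivative of the observed density is $-\{\Lambda(\sigma)-\Lambda(-\sigma)\}/(4\sigma)$. Therefore

$$
\pi_0-\pi_*=\tfrac t2\,\partial_w^2(u\Phi)+O(t\delta h^{-5})\,\Phi\Omega .
$$

For model 1, direct differentiation gives

$$
\tfrac12\partial_w^2(u\Phi)=\Big\{\frac{(up_0)''}{2p_0}+\Delta S+\frac{\iota(w/h)}2(S^2-2)\Big\}\Phi .
$$

With $\iota$ replaced by one in the last term, the right side is the $t$-derivative at zero of the density of $(W,X,Y)$ in model 1. Taylor expansion in $t$, followed by the shifts $\pm\sigma$, gives

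$$
\pi_1-\pi_*=\tfrac t2\,\partial_w^2(u\Phi)+O\big(t\,1\{|w|\le3h\}+t\delta h^{-5}+t^2h^{-8}\big)\Phi\Omega .
$$

Now $\pi_0\gtrsim\Phi/\Omega$ and $\iint\Phi\Omega^3\,dx\,dy\lesssim p_0$. Thus

$$
\chi^2(\pi_1,\pi_0)\lesssim t^2\big(h+\delta^2h^{-10}+t^2h^{-16}\big)\lesssim t^2h\lesssim1/n .
$$

Here $r\ge3/a$ ensures $\delta^2\le h^{11}$, and $r\ge12$ ensures $t^2\le h^{17}$. So $t$ is a lower bound. Combining the three steps proves the theorem. ∎

**Proof of Theorem 3.3:** The lower bound is Theorem 3.2. The classes decrease with $s$, so for the upper bound we take $s=2$. We linearize as in [16] and then bound a modulus of continuity, in the spirit of [17]. Let $h=(n\delta^4)^{-1/(2r+4)}$. Throughout, $\eta$ is chosen small first and $r$ large afterwards.

*Step 1: linearization.* In the product of a Euclidean space and two copies of $H^r$, define

$$
\mathcal Av=\big(\mathbf Gv,\ (n^{-1/2}\delta^{-j}P_j)_{j=2,3}\big),\qquad\Xi=\big(\bar\chi,\ (n^{-1/2}\delta^{-j}P_j^*)_{j=2,3}\big),
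$$

where $P_2,P_3$ are the components of $\vartheta$. Then $\mathcal L^{1/2}$ is within $|\mathrm{Rem}|$ of $\|\Xi+\mathcal Av\|$, and $\|\Xi\|=O_p\{(Q/n)^{1/2}\}$.

The map $\mathcal A$ is injective with closed range, so $\|\Xi+\mathcal Av\|$ has a unique unconstrained minimizer $v^\circ$. It satisfies $\|\mathcal Av^\circ\|\le\|\Xi\|$. Its components $P_j$ therefore have $H^r$ norm $O_p(Q^{1/2}\delta^j)=o_p(b^j)$. By Lemma A.3, $v^\circ$ obeys the bound (A8), as does $\widehat v$. In particular, $v^\circ$ is admissible with probability tending to one.

Since $b^4\le n^{-1/2-c}$ for some $c>0$, Lemma A.2 gives $|\mathrm{Rem}|=o_p\{(nQ)^{-1/2}\}$ at both points. By Pythagoras' theorem and the near-minimality of $\widehat v$,

$$
\|\mathcal A(\widehat v-v^\circ)\|^2=\|\Xi+\mathcal A\widehat v\|^2-\|\Xi+\mathcal Av^\circ\|^2\le o_p(1/n). \tag{A9}
$$

We show below that

$$
|d|\lesssim h^{-1/2}\|\mathcal Av\|\qquad\text{for all }v. \tag{A10}
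$$

Given this, each coordinate of $d$ is the inner product of $\mathcal Av$ with a deterministic element of the range of $\mathcal A$, of norm $O(h^{-1/2})$. At $v^\circ$ it equals minus the inner product of that element with $\Xi$. This is $O_p\{(nh)^{-1/2}\}$, because $\operatorname{cov}(\bar\chi)$ has operator norm $O(1/n)$ and the deterministic part of $\Xi$ has norm $O(n^{-1/2})$. By (A9) and (A10), the same bound holds for $\widehat d$. This is the asserted rate.

*Step 2: preparation for (A10).* Normalize $\|\mathcal Av\|=n^{-1/2}$. Then $|\mathbf Gv|\le n^{-1/2}$ and $\|P_j\|_{H^r}\le\delta^j$. Lemma A.3 at the smaller level $\lfloor Q^{1/(2C_1)}\rfloor$ gives $|v|\lesssim(Q/n)^{1/2}$ for large $r$. Also $h\ge Q^{-1/2}$ for large $r$.

Differentiating $F_l$ and $F_0$ gives $G_l(\omega)\vartheta=\langle\omega,g_l\rangle$, where

$$
g_3=-6P_3f'^3,\qquad g_2=2P_2f'^2-6f'(P_3pf')'/p,
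$$

and

$$
G_0\vartheta=\int\omega_0\,p\,\{\mu'g_2/f'+3P_3(\mu'f''-\mu''f')\}. \tag{A11}
$$

These identities are direct for smooth $p,f,\mu$. They extend to $C^2$ functions by the continuity of (A3).

Let $\varphi\in H^1$ be supported in $[-3/4,3/4]$. Splitting $\varphi/\varpi$ into its projection under $\Pi_Q$ and the remainder gives

$$
|\langle\varphi,g_l-z_l\rangle|\lesssim n^{-1/2}\big(\|\varphi\|_2+Q^{-1/2}\|\varphi'\|_2\big). \tag{A12}
$$

Since $\|g_3-z_3\|_{C^1}\lesssim|v|$, splitting $\varpi(g_3-z_3)$ instead gives $\|g_3-z_3\|_{L^2[-3/4,3/4]}\lesssim n^{-1/2}$.

On the support of $\omega_0$ we have $|f'|\ge1/(4L)$. In (A11), apply (A12) to the first term and the last $L^2$ bound to the second. This yields

$$
|d|\lesssim n^{-1/2}+|G_0\vartheta|\lesssim n^{-1/2}+|z_2|+|z_3| .
$$

It remains to show that $|z_2|+|z_3|\lesssim(nh)^{-1/2}$.

*Step 3: the turning point.* Define

$$
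\|g\|_*=\sup\{\langle\varphi,g\rangle:\varphi\in H_0^1(I),\ \|\varphi'\|_2\le1\}.
$$

For $h\le\lambda\le1/2$, (A12) gives $\|(g_l-z_l)(w_0+\lambda\,\cdot)\|_*\lesssim(n\lambda)^{-1/2}$.

The function $F(t)=f'(w_0+\lambda t)/\lambda$ belongs to the set of monotone Lipschitz functions on $I$ with $F(0)=0$ and $1/L\le|F'|\le L$ almost everywhere. This set is compact in the supremum norm. Uniformly over it, for polynomials $\pi$ of degree less than $r$,

$$
|z|+\|\pi\|_\infty\lesssim\|\pi F^3-z\|_*,\qquad|z|+|\alpha|+\|\pi\|_\infty\lesssim\|\pi F^2+\alpha(F^2)'-z\|_* . \tag{A13}
$$

The right sides are continuous in all arguments, so by compactness it suffices to show that they vanish only for zero coefficients. In the first case, and in the second with $\alpha=0$, evaluation at zero gives $z=0$ and then $\pi=0$. If $\alpha\ne0$, then $F^2$ solves a linear differential equation and is $C^1$. Its minimum at zero forces $z=0$. Uniqueness for the equation then gives $F\equiv0$, a contradiction.

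Take $\lambda=h^{1/2}$ first. The function $\lambda^3P_3(w_0+\lambda\,\cdot)$ is within $O(\delta^3\lambda^{r+5/2})$ in $C^1(I)$ of its Taylor polynomial of degree $r-1$. This error is $O\{(n\lambda)^{-1/2}\}$, because $n\delta^6h^{r+3}\le n^{1/2}\delta^4\le1$. The first inequality in (A13) gives $|z_3|\lesssim(n\lambda)^{-1/2}$ and

$$
|P_3|+|P_3'|\lesssim n^{-1/2}\lambda^{-9/2}=n^{-1/2}h^{-9/4}\qquad\text{on }|w-w_0|\le\lambda .
$$

Consequently, on $|w-w_0|\le h$,

$$
g_2=2P_2f'^2-3P_3(w_0)(f'^2)'+O(n^{-1/2}h^{-1/4}).
$$

Replacing $P_2$ by its Taylor polynomial changes this by $O(\delta^2h^{r+3/2})=O\{(nh)^{-1/2}\}$. The second inequality in (A13), with $\lambda=h$, gives $|z_2|\lesssim(nh)^{-1/2}$. This proves (A10). ∎

**Proof of Theorem 3.4:** Use the expansion of $\Psi_0$ in the proof of Lemma A.2, with $\vartheta=-\theta^*$. Since $n^{-1/2}+b_0^{2s}=o(\delta^2)$, it gives $\widetilde\beta-\beta^*=-H^{-1}G_0\theta^*+o_p(\delta^2)$. Now $F_0''(0;P)=2\int\omega_0pP\mu'f'$, so Lemma A.1 yields (2). In particular the rate $\delta^2$ is attained.

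For the lower bound, we may assume $f_0'>0$ after changing the sign of $Y$. Extend $f_0$ to a smooth diffeomorphism of $\mathbb R$ that is affine outside a compact set. Let $T,\epsilon,\epsilon'$ be independent standard normal variables, put $\sigma=c\delta$, and define

$$
X=T+\epsilon',\qquad Y=T+\epsilon,\qquad V=f_0^{-1}(T+\sigma\zeta),
$$

where $\zeta$ is independent of the rest.

In model 0, $\zeta$ is the function $\Upsilon$ from the proof of Theorem 3.2, evaluated at a uniform variable. Put $m(t)=Ef_0^{-1}(t+\sigma\zeta)$ and $W=m(T)$. Then $\beta^*=0$ and $f=m^{-1}=f_0+O(\delta^2)$ in $C^s$. The distortion

$$
D(w)=f_0^{-1}\{m^{-1}(w)+\sigma\zeta\}-w
$$

satisfies Assumption 3.2 for small $c$.

In model 1, $\zeta$ is standard normal, $W=V$ and $D=0$. Normal regression gives

$$
Y=\frac{\sigma^2X+f_0(W)}{1+2\sigma^2}+\epsilon'',
$$

with $\epsilon''$ independent of $(X,W)$. Thus $\beta^*=\sigma^2/(1+2\sigma^2)$.

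Both models are in the stated class. Expand the normal density of $(T,X,Y)$ in the shift $\sigma\zeta$ and use the matching moments. The laws of $(V,X,Y)$ are then within $O(\delta^N)=o(1/n)$ in total variation, and the two-point bound applies. ∎

**Proof of Theorem 3.5:** By Lemma A.1, $\theta^*$ belongs to the restricted parameter space. For fixed large $Q$, Lemma A.3 gives $|v|\lesssim|\mathbf Gv|$ on that finite-dimensional space. The proof of (A8) then gives $|\widehat v|=O_p(n^{-1/2})$, since $b^{2s}=o(n^{-1/2})$.

Let $v^\circ=-(\mathbf G^{\mathrm T}\mathbf G)^{-1}\mathbf G^{\mathrm T}\bar\chi$. It is $O_p(n^{-1/2})$. It is admissible with probability tending to one, because $n^{-1/2}=o(b^J)$ and $\delta=o(b)$. At both points $\mathrm{Rem}=o_p(n^{-1/2})$.

The argument for (A9), with $\mathcal A=\mathbf G$ and $\Xi=\bar\chi$, gives $|\widehat v-v^\circ|=o_p(n^{-1/2})$. The $d$-component of $v^\circ$ is the required sample mean. Neither $\mathbf G$ nor the function averaged in $\bar\chi$ involves the law of $D$. ∎
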